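# Variance-Reduced Adaptive Methods Have Convergent, Finite-Length Iterates on Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the iterates of a variance-reduced method converge on a convex finite sum when the preconditioner changes at every step. Existing arguments need either an almost monotone metric or a Kurdyka–Łojasiewicz inequality, and both can fail. We prove that neither is needed in finite dimension. For SVRG, SAGA, SAG, SARAH and PAGE, with or without momentum, the trajectory almost surely has finite length and converges to a minimizer, and the last iterate has error $o(1/t)$. The proximal functions may vary arbitrarily within curvature bounds and may depend on the current sample, which covers variance-reduced RMSProp and Adam. With a deterministic upper curvature bound, the root-mean-square length is at most a constant times the initial distance to the solution set. The main tool is a pathwise inequality for arbitrary, non-monotone sequences of values of a convex function.

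## 1 Introduction

Consider the composite finite-sum problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,$$

where the $f_i$ are smooth, $f$ and $h$ are convex, and a minimizer exists. The solution set may be large or unbounded, as in overparametrized models. Convergence of $F(x_t)$ then does not say whether the parameters $x_t$ settle, or even stay bounded.

There are two standard ways to prove that they settle. The first shows that the distance to each minimizer is nearly a supermartingale. It handles SAGA and SVRG in a fixed metric (Poon et al., 2018), and exact-gradient methods whose metrics are monotone up to summable errors (Combettes and Vũ, 2014). RMSProp and Adam guarantee no such monotonicity, and their preconditioners are correlated with the current gradient error.

The second uses the Kurdyka–Łojasiewicz (KL) inequality (Attouch et al., 2013; Driggs et al., 2021). It tolerates bias and changing metrics. However, smooth convex functions can violate it, even in the plane, and several classical methods fail to converge on suitable smooth convex functions (Bolte and Pauwels, 2022).

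To our knowledge, the following question has remained open. *Do the iterates of variance-reduced adaptive methods converge on every smooth convex finite sum that has a minimizer?* We show that they do. Our contributions are as follows.

1. We prove almost sure convergence, finite length and a last-iterate rate $o(1/t)$ (Theorem 1). We assume no KL inequality, bounded level set, unbiasedness, convexity of the individual $f_i$, or relation between consecutive proximal functions.
2. We bound the second moment of the length by $CR^2$ and the expected error by $CR^2/t$, where $R$ is the initial distance to the solution set (Theorem 2). We know of no earlier length bound under convexity alone, even for Euclidean SAGA or SVRG.
3. We obtain both results from a convergence principle for processes that descend only in conditional expectation (Theorem 3). Such processes can return to higher level sets, so the nested-set arguments used for gradient curves do not apply directly.

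## 2 Additional Related Work

### 2.1 Variance Reduction with Adaptive Proximal Functions

We treat the estimators SAG (Le Roux et al., 2012), SVRG (Johnson and Zhang, 2013), SAGA (Defazio et al., 2014), SARAH (Nguyen et al., 2017) and PAGE (Li et al., 2021).

Li et al. (2020) combine SVRG with time-varying proximal functions. They bound the gradient complexity for nonconvex and Polyak–Łojasiewicz objectives. Building on Ghadimi et al. (2016), they use only a lower bound on the strong convexity of the proximal functions, and absorb the estimator's error into the squared movement of the iterates. Our Lemma 7 uses this technique. Wang and Klabjan (2022) study a variance-reduced Adam, and Dubois-Taine et al. (2022) combine SVRG with AdaGrad. These works do not establish convergence of the iterates for general convex objectives.

### 2.2 Convergence and Length of Trajectories

Bounded steepest descent curves of convex functions, and more generally bounded self-contracted curves, have finite length in finite dimension (Manselli and Pucci, 1991; Daniilidis et al., 2015; Stepanov and Teplitskaya, 2017). Gupta et al. (2021) bound the length of gradient descent by $e^{O(d\log d)}R$. Our geometric Lemma 1 belongs to this tradition and borrows its use of a finite net of directions.

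For randomized methods, recent analyses of the iterates assume a KL inequality or an error bound (Driggs et al., 2021; Yang et al., 2026; Zhang, 2026). Our moment bound adapts two tools from analysis: the self-improvement argument of Gehring (1973) and the good-$\lambda$ method of Burkholder and Gundy (1970).

## 3 Problem Setup and Notations

### 3.1 Notations

The norm is Euclidean. We write $F^*=\min F$ and $R=\operatorname{dist}(x_0,\arg\min F)$. The Bregman divergence of $\psi$ is $B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

The $\sigma$-field $\mathcal F_t$ contains everything that happened before iteration $t$, including $x_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The gradient estimate $v_t$ and the proximal function $\psi_t$ are $\mathcal F_{t+1}$-measurable. Both $x_0$ and $\psi_0$ are deterministic. We put

$$\Delta_t=x_t-x_{t-1},\qquad \zeta_t=v_t-\nabla f(x_t).$$

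### 3.2 Assumptions and Examples

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $f$ is convex, $h$ is proper, closed and convex, and $F$ has a minimizer.

**Assumption 2.** Each $\psi_t:\mathbb R^d\to\mathbb R$ is $m$-strongly convex and has an $M_t$-Lipschitz gradient. Here $m>0$ is a constant, $M_t$ is $\mathcal F_{t+1}$-measurable, and $\sup_tM_t<\infty$ almost surely.

Step sizes are absorbed into $\psi_t$. A step size $\alpha_t$ with preconditioner $H_t$ corresponds to $\psi_t(x)=\langle x,H_tx\rangle/(2\alpha_t)$.

**Assumption 3.** We have $v_0=\nabla f(x_0)$. There are constants $\omega\ge0$ and $q\in(0,1]$, and $\mathcal F_{t+1}$-measurable variables $e_t\ge0$ with $e_0=0$, such that for $t\ge1$,

$$\mathbb E_t\big[\|\zeta_t\|^2+e_t\big]\le(1-q)e_{t-1}+\omega^2L^2\|\Delta_t\|^2 .$$

This is a variant of the definition of variance reduction in Driggs et al. (2021). Lemma 6 verifies it in the examples below. In each one, $I_t$ is a fresh uniform subset of $b$ indices, and $\nabla f_{I_t}$ is the average gradient over $I_t$.

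**Example 1 (epochs of length $K$).** Let $k=t\bmod K$, and set $v_t=\nabla f(x_t)$ when $k=0$. For $k\ge1$:

- SVRG uses $v_t=\nabla f_{I_t}(x_t)-\nabla f_{I_t}(x_{t-k})+\nabla f(x_{t-k})$, with $\omega^2=2K^2/b$.
- SARAH uses $v_t=\nabla f_{I_t}(x_t)-\nabla f_{I_t}(x_{t-1})+v_{t-1}$, with $\omega^2=2K/b$.

**Example 2 (PAGE).** Use the full gradient with probability $p$ and the SARAH update otherwise. Then $\omega^2=2/(pb)$.

**Example 3 (gradient tables).** Start from $y_{0,i}=\nabla f_i(x_0)$ and set

$$v_t=\frac cb\sum_{i\in I_t}\big(\nabla f_i(x_t)-y_{t-1,i}\big)+\frac1n\sum_{i=1}^ny_{t-1,i}.$$

Then replace the entries in $I_t$ by $\nabla f_i(x_t)$. SAGA has $c=1$ and $\omega^2=8n^2/b^3$. SAG has $c=b/n$ and $\omega^2=8n^2/b^2$.

**Example 4 (momentum).** Suppose $v_t$ satisfies Assumption 3. Let $\bar v_0=v_0$ and $\bar v_t=\beta_t\bar v_{t-1}+(1-\beta_t)v_t$, where $0\le\beta_t\le\beta<1$. Then $\bar v_t$ satisfies Assumption 3 with constant $\omega_\beta=2\sqrt{1+\omega^2}/(1-\beta)$.

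### 3.3 Comparison Measure

We measure a trajectory by its length $\sum_{t\ge1}\|\Delta_t\|$. Finite length implies convergence.

**Table 1.** Guarantees for the iterates when $F$ is convex.

| Reference | Gradients | Geometry | Further hypothesis | Conclusion |
|---|---|---|---|---|
| Combettes and Vũ (2014) | summable errors | almost monotone metrics | none | convergence |
| Poon et al. (2018) | SAGA, SVRG | Euclidean | convex $f_i$ | a.s. convergence |
| Driggs et al. (2021) | SAGA, SARAH | Euclidean | semialgebraic $F$, bounded iterates | finite length |
| Gupta et al. (2021) | exact | Euclidean | $h=0$ | length at most $CR$ |
| **Theorem 1** | Assumption 3 | Assumption 2 | none | a.s. finite length |
| **Theorem 2** | Assumption 3 | also $M_t\le M$ | finite sampling | $L^2$ length at most $CR$ |

## 4 Algorithm and Convergence

### 4.1 The Algorithm

> **Algorithm 1: Variance-reduced adaptive mirror descent**
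>
> For $t=0,1,2,\dots$:
> 1. Compute the estimate $v_t$.
> 2. Choose $\psi_t$, possibly using $v_t$ and the whole history.
> 3. Set $x_{t+1}=\arg\min_x\{\langle v_t,x\rangle+h(x)+B_{\psi_t}(x,x_t)\}$.

### 4.2 Almost Sure Convergence

**Theorem 1.** *Suppose Assumptions 1–3 hold and $m>(\frac12+\omega)L$. Then, almost surely,*

$$\sum_{t\ge1}\|\Delta_t\|<\infty,\qquad x_t\to x_\infty\in\arg\min F,\qquad t\big(F(x_t)-F^*\big)\to0 .$$

**Remarks.** The proof is in Appendix C. For exact gradients, the condition on $m$ is the classical step-size bound $1/m<2/L$. For SVRG with full snapshots and $K\le\sqrt{b/20}$, it permits effective step sizes up to $1/L$. These are the epoch length and step size in the complexity analysis of Li et al. (2020).

### 4.3 Bounds in Expectation

We say that the method has *finite sampling* if, given $\mathcal F_t$, the triple $(v_t,e_t,\psi_t)$ is determined by a draw whose outcomes each have probability at least a constant $p_0>0$. Examples 1–3 and their momentum versions have this property whenever $\psi_t$ and $\beta_t$ are functions of the draws so far.

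**Theorem 2.** *In the setting of Theorem 1, assume finite sampling and $M_t\le M$ for a constant $M$. There is $C=C(d,L,m,M,\omega,q,p_0)$ such that*

$$\mathbb E\Big[\Big(\sum_{t\ge1}\|\Delta_t\|\Big)^2\Big]\le CR^2,\qquad \mathbb E F(x_t)-F^*\le\frac{CR^2}{t}\quad(t\ge1).$$

*Moreover, $\mathbb EF(x_t)-F^*=o(1/t)$.*

**Remarks.** The constant is uniform over objectives and over rules for choosing $\psi_t$. The length bound must depend on $d$, since gradient descent itself can have length $\Omega(\sqrt d\,R)$ (Gupta et al., 2021). Our constant grows very fast with $d$, so it is not a practical complexity estimate.

### 4.4 Descent in Expectation

Both theorems follow from a result that does not refer to a particular algorithm.

**Theorem 3.** *Let $F$ be proper, closed and convex on $\mathbb R^d$, with a minimizer $x^*$. Let $x_t\in\operatorname{dom}F$, $s_t\ge0$ and $A_t\ge0$ be adapted, with $(x_0,s_0)$ deterministic. Suppose that for constants $\theta\in(0,1]$ and $A\ge1$:*

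- **(D1)** $\mathbb E_t[F(x_{t+1})+s_{t+1}^2]\le F(x_t)+(1-\theta)s_t^2$;
- **(D2)** *$\partial F(x_t)$ contains a vector of norm at most $A_ts_t$;*
- **(D3)** $\|x_{t+1}-x_t\|\le As_{t+1}$.

*(a) If $\sup_tA_t<\infty$ almost surely, then the three conclusions of Theorem 1 hold.*

*(b) If $A_t\le A$ and $s_{t+1}\le As_t$ almost surely for all $t$, then*

$$\mathbb E\Big[\Big(\sum_{t\ge1}\|\Delta_t\|\Big)^2\Big]+\sum_{t\ge0}\mathbb E\big[F(x_t)-F^*+s_t^2\big]\le C(d,A,\theta)\big(\|x_0-x^*\|^2+s_0^2\big).$$

Conditions (D1)–(D3) are stochastic versions of the sufficient-decrease and relative-error conditions of Attouch et al. (2013). In the proof (Appendix B), the following inequality takes the place of the KL inequality.

**Proposition 1.** *For every $D\ge1$ and $\delta>0$ there is $C_1=C_1(D,\delta)$ with the following property. Let $G:\mathbb R^D\to[0,\infty]$ be convex with $G(0)=0$, and let $z_0,\dots,z_T\in\operatorname{dom}G$. For $t<T$, suppose $\partial G(z_t)$ contains a vector of norm at most $r_t$, where $r_t>0$. Let positive numbers $S_t$ satisfy $S_0\ge\|z_0\|$ and $S_{t+1}\ge S_t+\|z_{t+1}-z_t\|$. Put $\mu_t=\min_{i\le t}r_iS_i$. Then*

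$$\sum_{t<T}\frac{G(z_t)-G(z_{t+1})}{\mu_t}\le\delta\sum_{t<T}\frac{S_{t+1}-S_t}{S_t}+C_1. \tag{1}$$

**Remarks.** The sequence in Proposition 1 is arbitrary, and increases of $G$ enter with a negative sign. The weight $1/\mu_t$ is known before step $t$ is taken. We can therefore take conditional expectations term by term.

Theorem 3(a) also applies beyond finite sums. Suppose $h=0$ and a method satisfies

$$\mathbb E_tf(x_{t+1})\le f(x_t)-a\|\nabla f(x_t)\|^2,\qquad \mathbb E_t\|\Delta_{t+1}\|^2\le a'\|\nabla f(x_t)\|^2$$

for some $a,a'>0$. These are the usual estimates for random coordinate descent and for SGD under strong growth. With $\Delta_0=0$, conditions (D1)–(D3) hold for $\theta=1$ and

$$s_t^2=\frac{a\,(\|\nabla f(x_t)\|^2+\|\Delta_t\|^2)}{2+(2L^2+1)a'}.$$

### 4.5 Extensions to Self-Adaptive Algorithms

Let $v_t$ come from Examples 1–3, and let $\bar v_t$ be its momentum average from Example 4. Run Algorithm 1 with the estimate $\bar v_t$ and

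$$\psi_t(x)=\frac{\langle x,H_tx\rangle}{2\alpha_t},\qquad H_t=\epsilon I+\operatorname{diag}(\sqrt{w_t}),$$

where each coordinate of $w_t$ lies in $[0,\max_{i\le t}\|v_i\|^2]$. This covers variance-reduced RMSProp, Adam and AMSGrad with any second-moment parameter. Adam's bias-corrected first moment corresponds to $\beta_t=\beta(1-\beta^t)/(1-\beta^{t+1})$.

**Corollary 1.** *Under Assumption 1, suppose*

$$0<\alpha_{\min}\le\alpha_t\le\alpha_{\max}<\frac{\epsilon}{(\frac12+\omega_\beta)L}.$$

*Then the conclusions of Theorem 1 hold.*

**Remarks.** The corollary assumes no bound on the gradients or on $H_t$. Their boundedness is part of the proof.

## 5 Conclusions

In finite dimension, convexity and sufficient descent in expectation force a trajectory to have finite length. This gives convergence of the iterates for variance-reduced methods with biased estimators, momentum and sample-dependent preconditioners. We have not determined the best constant in Theorem 2, or whether that theorem needs finite sampling. Step sizes that tend to zero are also outside our results.

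# Appendix

## A The Pathwise Inequality

### A.1 Auxiliary Lemma

We use the Minkowski–Radon inequality (Bonnesen and Fenchel, 1934) in the following form. A compact convex subset of $\mathbb R^k$ whose width is at least $\eta$ in every direction contains a ball of radius $\eta/(k+1)$.

**Lemma 1.** *For all $D$ and $\delta>0$ there is $C_0(D,\delta)$ with the following property. Let $u_0,\dots,u_N\in\mathbb R^D$. For $j<N$, let $\|n_j\|\le1$ and $a_j\ge0$ satisfy*

$$\langle n_j,u_j-u_i\rangle\ge a_j\qquad(j<i\le N).$$

*Then*

$$\sum_{j<N}a_j\le\delta\sum_{j<N}\|u_{j+1}-u_j\|+C_0\operatorname{diam}\{u_0,\dots,u_N\}.$$

**Proof.** For an interval $I\subseteq\{0,\dots,N-1\}$, define

$$a(I)=\sum_{j\in I}a_j,\qquad \ell(I)=\sum_{j\in I}\|u_{j+1}-u_j\|,\qquad W(I)=\operatorname{conv}\{n_j:j\in I\},$$

$$\gamma(I)=\max_{w\in W(I),\ j\in I}\ \min_{i>\max I}\langle w,u_j-u_i\rangle,\qquad\gamma(\emptyset)=0 .$$

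The function $\gamma$ is nondecreasing under inclusion and is at most the diameter. Also $a_j\le\gamma(I)\le\ell(I)$ for $j\in I$. We prove the following statement by induction on $k$.

> $(P_k)$ For every $\delta\in(0,1]$ there are $\eta\in(0,1]$ and $C$, depending only on $k$ and $\delta$, such that $a(I)\le\delta\ell(I)+C\gamma(I)$ whenever the vectors $n_j$, $j\in I$, lie within distance $\eta$ of one $k$-dimensional affine subspace.

The lemma follows from $(P_D)$. For $k=-1$ the subspace is empty, so $I$ is empty and the statement is trivial.

Let $k\ge0$, and take $\eta',C'$ from $(P_{k-1})$ with tolerance $\delta/3$. Define, in this order,

$$\tau=\frac{\delta}{6(C'+1)},\qquad\varrho=\frac{\tau\eta'}{k+1},\qquad Q=(3/\varrho)^k,\qquad\eta=\min\{\eta'/2,\ \tau/Q\}.$$

Suppose the vectors $n_j$, $j\in I$, lie within $\eta$ of a $k$-dimensional affine subspace $E$. Then so does all of $W(I)$. Let $P$ be the orthogonal projection onto $E$.

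*Step 1: split into blocks.* Call an interval *flat* if its vectors lie within $\eta'$ of a $(k-1)$-dimensional affine subspace. The empty interval is flat. Repeatedly remove the shortest non-flat initial segment of $I$. This splits $I$ into non-flat blocks $J$ and one flat remainder. Each block becomes flat when its last index is deleted. Hence $(P_{k-1})$ gives

$$a(I)\le\frac\delta3\ell(I)+C'\gamma(I)+(C'+1)\sum_J\gamma(J). \tag{2}$$

*Step 2: find many good directions for each block.* Let $(w_J,j_J)$ attain $\gamma(J)$, and let $i>\max J$. For $j\in J$,

$$\langle n_j,u_{j_J}-u_i\rangle\ge\langle n_j,u_{j_J}-u_j\rangle\ge-\ell(J).$$

Thus every $w$ in $W_J:=(1-\tau)w_J+\tau W(J)\subseteq W(I)$ satisfies

$$\langle w,u_{j_J}-u_i\rangle\ge(1-\tau)\gamma(J)-\tau\ell(J)\ge\gamma(J)-2\tau\ell(J). \tag{3}$$

The set $PW(J)$ has width at least $\eta'$ in every direction of $E$. Otherwise the vectors of $J$ would lie within $\eta'/2+\eta\le\eta'$ of a hyperplane of $E$, and $J$ would be flat. Therefore $PW_J$ contains a ball of $E$ of radius $\varrho$. For $k=0$ this is trivially true.

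The projection of the unit ball is a unit ball of $E$. Fix a $\varrho$-net of it with at most $Q$ points. Each $PW_J$ contains a net point $y_J$, so there is $w'_J\in W_J$ with $\|w'_J-y_J\|\le\eta$.

*Step 3: chain blocks with the same net point.* Let $J_1,\dots,J_l$ be the blocks assigned to one net point, listed from left to right. Put $w=w'_{J_l}$, so that $\|w-w'_{J_s}\|\le2\eta$ for all $s$. For $i>\max I$, telescope $u_{j_{J_1}}-u_i$ through the points $u_{j_{J_2}},\dots,u_{j_{J_l}}$ and apply (3) to each term. The last term incurs no approximation error, and the other terms have total norm at most $\ell(I)$. This gives

$$\langle w,u_{j_{J_1}}-u_i\rangle\ge\sum_{s=1}^l\big(\gamma(J_s)-2\tau\ell(J_s)\big)-2\eta\,\ell(I).$$

Since this holds for every $i>\max I$, the right side is at most $\gamma(I)$. Summing over net points,

$$\sum_J\gamma(J)\le(2\tau+2\eta Q)\ell(I)+Q\gamma(I)\le4\tau\ell(I)+Q\gamma(I).$$

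Substitution into (2) proves $(P_k)$ with $C=C'+(C'+1)Q$. ∎

### A.2 Main Proof

**Proof of Proposition 1.** Assume $T\ge1$. Let $0=t_0<\dots<t_{N-1}$ consist of $0$ and the times $t<T$ with $\mu_t<\mu_{t-1}$. Put $t_N=T$. On $[t_j,t_{j+1})$ we have $\mu_t=r_{t_j}S_{t_j}$, so the left side of (1) equals

$$\sum_{j<N}\frac{G(z_{t_j})-G(z_{t_{j+1}})}{\mu_{t_j}}.$$

Define the future maxima and their scaled decrements by

$$\bar G_j=\max_{j\le i\le N}G(z_{t_i}),\qquad a_j=\frac{\bar G_j-\bar G_{j+1}}{\mu_{t_j}}\ge0 .$$

The numbers $b_j=\bar G_j-G(z_{t_j})$ are nonnegative, and $b_N=0$. Summation by parts gives

$$\sum_{j<N}\frac{b_j-b_{j+1}}{\mu_{t_j}}=\frac{b_0}{\mu_0}+\sum_{j=1}^{N-1}\Big(\frac1{\mu_{t_j}}-\frac1{\mu_{t_{j-1}}}\Big)b_j\ge0 .$$

Thus the left side of (1) is at most $\sum_ja_j$.

We apply Lemma 1 to the points $u_j=z_{t_j}/S_{t_j}$, which lie in the unit ball. If $a_j=0$, set $n_j=0$. Otherwise $\bar G_j=G(z_{t_j})$, and we set $n_j=g/r_{t_j}$, where $g\in\partial G(z_{t_j})$ has norm at most $r_{t_j}$.

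For $i>j$, the point $S_{t_j}u_i$ lies on the segment $[0,z_{t_i}]$. Hence $G(S_{t_j}u_i)\le G(z_{t_i})\le\bar G_{j+1}$. When $a_j>0$, the subgradient inequality gives

$$\langle n_j,u_j-u_i\rangle=\frac{\langle g,z_{t_j}-S_{t_j}u_i\rangle}{\mu_{t_j}}\ge a_j .$$

Finally, since $\|z_t\|\le S_t$,

$$\Big\|\frac{z_{t+1}}{S_{t+1}}-\frac{z_t}{S_t}\Big\|\le\frac{\|z_{t+1}-z_t\|}{S_{t+1}}+\|z_t\|\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big)\le2\,\frac{S_{t+1}-S_t}{S_t}.$$

Lemma 1 with tolerance $\delta/2$ gives (1) with $C_1=2C_0(D,\delta/2)$. ∎

## B Convergence under Descent in Expectation

We view the Lyapunov function as a function on a product space, a device used for inertial methods by Ochs et al. (2014). Define

$$G(y,s)=F(x^*+y)-F^*+s^2,\qquad z_t=(x_t-x^*,s_t),$$

$$V_t=G(z_t),\qquad r_t=(A+2)s_t,\qquad\sigma=\inf\{t:A_t>A\}.$$

By (D1), $V_t$ is a nonnegative supermartingale.

### B.1 Auxiliary Lemmas

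**Lemma 2.** *There is $\Gamma=\Gamma(A,\theta)\ge1$ such that the following hold on $\{t<\sigma\}$. The set $\partial G(z_t)$ contains a vector of norm at most $r_t$, and*

$$\mathbb E_t[V_t-V_{t+1}]\ge r_t^2/\Gamma,\qquad\mathbb E_t\|z_{t+1}-z_t\|\le\Gamma r_t, \tag{4}$$

$$\mathbb E_ts_{t+1}^2\le(A^4+2)s_t^2. \tag{5}$$

*Under the hypotheses of part (b), $\sigma=\infty$ and*

$$\|z_{t+1}-z_t\|\le\Gamma r_t,\qquad r_{t+1}\le\Gamma r_t,\qquad|V_{t+1}-V_t|\le\Gamma^2r_t^2. \tag{6}$$

**Proof.** The subgradient bound follows from (D2), and the first part of (4) follows from (D1). By convexity, (D2) and (D3),

$$F(x_t)-F(x_{t+1})\le A^2s_ts_{t+1}\le\tfrac12A^4s_t^2+\tfrac12s_{t+1}^2 .$$

Inserting this into (D1) gives (5). The bound $\|z_{t+1}-z_t\|\le(A+1)s_{t+1}+s_t$ gives the second part of (4). Together with $s_{t+1}\le As_t$, it gives the first two parts of (6). The third follows because convexity implies $|V_{t+1}-V_t|\le\max\{r_t,r_{t+1}\}\|z_{t+1}-z_t\|$. ∎

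By (5) and (D3), on $\{\sigma=\infty\}$ the process stays fixed once $r_t=0$.

Fix any positive $S_0\ge\|z_0\|$, and define

$$S_{t+1}=S_t+\max\{\Gamma r_t,\|z_{t+1}-z_t\|\},\qquad\mu_t=\min_{i\le t}r_iS_i .$$

While $\mu_t>0$, put

$$X_t=\frac{V_t-V_{t+1}}{\mu_t},\qquad Y_t=\frac{r_t^2}{\mu_t}\ge\frac{r_t}{S_t}.$$

Call a stopping time $\tau$ *admissible* if it is bounded, $\tau\le\sigma$, and $r_t$ is at least a fixed positive constant for all $t<\tau$. Let $C_1=C_1(d+1,1/(4\Gamma^2))$. For admissible $\tau$, Proposition 1 gives, on every path,

$$\sum_{t<\tau}X_t\le\frac1{4\Gamma^2}\sum_{t<\tau}\frac{S_{t+1}-S_t}{S_t}+C_1. \tag{7}$$

**Lemma 3.** *For every admissible $\tau$, $\ \mathbb E\sum_{t<\tau}Y_t\le2\Gamma C_1$.*

**Proof.** The weight $\mathbf 1\{t<\tau\}/\mu_t$ is bounded and $\mathcal F_t$-measurable, so all terms below are integrable. On $\{t<\tau\}$, (4) gives

$$\mathbb E_tX_t\ge Y_t/\Gamma,\qquad\mathbb E_t\frac{S_{t+1}-S_t}{S_t}\le2\Gamma Y_t. \tag{8}$$

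Taking expectations in (7) yields $\Gamma^{-1}\mathbb E\sum_{t<\tau}Y_t\le(2\Gamma)^{-1}\mathbb E\sum_{t<\tau}Y_t+C_1$. ∎

The next two lemmas assume the hypotheses of part (b). The first limits how far $r_t$ can rise above an earlier value. Put $\chi=1/(4\Gamma^3)$.

**Lemma 4.** *For bounded stopping times $\rho\le\tau$,*

$$\mathbb E\Big[\sum_{\rho\le t<\tau}r_t^{2+2\chi}\,\Big|\,\mathcal F_\rho\Big]\le2r_\rho^{2\chi}\,\mathbb E\Big[\sum_{\rho\le t<\tau}r_t^2\,\Big|\,\mathcal F_\rho\Big].$$

**Proof.** After conditioning on $\mathcal F_\rho$, we may take $\rho=0$ and $r_0>0$. Fix $y\ge r_0$ and consider the Lipschitz envelope

$$G_y(z)=\inf_{z'}\{G(z')+\Gamma y\|z-z'\|\}.$$

It is $\Gamma y$-Lipschitz and satisfies $0\le G_y\le G$. It equals $G$ wherever $G$ has a subgradient of norm at most $\Gamma y$. Thus $Z_t=V_t-G_y(z_t)$ is nonnegative and $Z_0=0$.

If $r_t\le y$, then $Z_t=Z_{t+1}=0$ by (6). If $r_t>y$, then (4) and (6) give $\mathbb E_t[Z_{t+1}-Z_t]\le-r_t^2/\Gamma+\Gamma^2yr_t$. Since $\mathbb EZ_\tau\ge0$,

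$$\mathbb E\sum_{t<\tau}r_t^2\mathbf 1\{r_t>y\}\le\Gamma^3y\,\mathbb E\sum_{t<\tau}r_t\mathbf 1\{r_t>y\}.$$

Multiply by $2\chi y^{2\chi-1}$ and integrate over $y\ge r_0$. This gives

$$\mathbb E\sum_{t<\tau}r_t^2\big(r_t^{2\chi}-r_0^{2\chi}\big)_+\le2\chi\Gamma^3\,\mathbb E\sum_{t<\tau}r_t^{2+2\chi}=\frac12\,\mathbb E\sum_{t<\tau}r_t^{2+2\chi}.$$

All terms are finite because $r_t\le\Gamma^tr_0$. Rearranging proves the claim. ∎

Write $r^*=\sup_tr_t$ and $S_\infty=\lim_tS_t$.

**Lemma 5.** *There are $H\ge1$ and $C_2$, depending only on $d$ and $\Gamma$, such that for all $\varepsilon>0$,*

$$\mathbb P\big(S_\infty>HS_0,\ r^*\le\varepsilon S_0\big)\le C_2\varepsilon^\chi .$$

**Proof.** By (6), $S_{t+1}=S_t+\Gamma r_t$. For $T\in\mathbb N$ and $\varepsilon'>0$, consider the admissible time

$$\tau=T\wedge\inf\{t:r_t<\varepsilon'\text{ or }r_t>\varepsilon S_0\}.$$

Let $N=\sum_{t<\tau}(\mathbb E_tX_t-X_t)$. By (7) and (8),

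$$\frac1\Gamma\sum_{t<\tau}Y_t\le N+\frac1{4\Gamma}\sum_{t<\tau}Y_t+C_1 .$$

If $N\le1$, it follows that

$$\log(S_\tau/S_0)\le\Gamma\sum_{t<\tau}Y_t\le2\Gamma^2(C_1+1)=:\log H.$$

It remains to bound $\mathbb P(N>1)$.

Let $t_0=0$, and let $t_{j+1}$ be the minimum of $\tau$ and the first $t>t_j$ with $\mu_t<\mu_{t-1}$. These are stopping times. If $t_j<\tau$, then $\mu_t=r_{t_j}S_{t_j}$ on $[t_j,t_{j+1})$, and $r_{t_j}^2/\mu_{t_j}=r_{t_j}/S_{t_j}\le\varepsilon$. Apply Lemma 4 on each such interval, divide by $\mu_{t_j}^{1+\chi}$, and sum. By Lemma 3,

$$\mathbb E\sum_{t<\tau}Y_t^{1+\chi}\le2\varepsilon^\chi\,\mathbb E\sum_{t<\tau}Y_t\le4\Gamma C_1\varepsilon^\chi .$$

For martingale differences $d_t$ and $1\le p\le2$, we have $\mathbb E|\sum d_t|^p\le2\sum\mathbb E|d_t|^p$ (von Bahr and Esseen, 1965). By (6), $|\mathbb E_tX_t-X_t|\le2\Gamma^2Y_t$. Therefore

$$\mathbb P(S_\tau>HS_0)\le\mathbb E|N|^{1+\chi}\le8\Gamma C_1(2\Gamma^2)^{1+\chi}\varepsilon^\chi .$$

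On $\{r^*\le\varepsilon S_0\}$, $S_\tau$ increases to $S_\infty$ as $T\uparrow\infty$ and $\varepsilon'\downarrow0$. This proves the claim. ∎

### B.2 Main Proof

**Proof of Theorem 3(a).** Let $\sigma_0$ be the first time at which $r_t=0$. Let admissible times increase to $\sigma\wedge\sigma_0$. Lemma 3 and (8) give

$$\mathbb E\sum_{t<\sigma\wedge\sigma_0}\frac{S_{t+1}-S_t}{S_t}\le4\Gamma^2C_1 .$$

Since $\log(S_{t+1}/S_t)\le(S_{t+1}-S_t)/S_t$, we get $S_\infty<\infty$ almost surely on $\{\sigma=\infty\}$. On that event, convexity gives $V_t\le r_t\|z_t\|\le r_tS_\infty$. Hence

$$\sum_t\|\Delta_t\|\le S_\infty,\qquad\sum_tV_t\le S_\infty\sum_tr_t\le S_\infty^2 . \tag{9}$$

Condition (D3) remains true when $A$ is increased, and $\mathbb P(\sigma=\infty)\to1$ as $A\to\infty$. So both series in (9) are almost surely finite. Thus $x_t$ converges and $F(x_t)\to F^*$. The limit is a minimizer because $F$ is closed.

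The theorem of Robbins and Siegmund (1971) states that if nonnegative adapted variables satisfy $\mathbb E_tU_{t+1}\le U_t+c_t$, then $U_t$ converges almost surely on $\{\sum c_t<\infty\}$. Apply it to $\mathbb E_t[(t+1)V_{t+1}]\le tV_t+V_t$. Then $tV_t$ converges, and its limit is zero because $\sum V_t<\infty$. ∎

**Proof of Theorem 3(b).** The case $z_0=0$ is trivial, so take $S_0=\|z_0\|$. Fix $\varepsilon\in(0,1/\Gamma]$ with $C_2\varepsilon^\chi\le1/(8H^2)$.

For $\lambda>S_0$, let $\rho=\inf\{t:S_t>\lambda\}$. On $\{\rho<\infty,\ r^*\le\varepsilon\lambda\}$ we have $\lambda<S_\rho\le2\lambda$. Since $S_\rho\ge\|z_\rho\|$, Lemma 5 applies conditionally to the process restarted at $\rho$. It gives

$$\mathbb P(S_\infty>2H\lambda)\le\mathbb P(r^*>\varepsilon\lambda)+\frac{\mathbb P(S_\infty>\lambda)}{8H^2}.$$

Integrate against $2\lambda\,d\lambda$ on $(0,\Lambda)$, bounding the left side by $1$ for $\lambda\le S_0$. We obtain

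$$\frac{\mathbb E[(S_\infty\wedge\Lambda)^2]}{4H^2}\le\mathbb E\Big[\Big(\frac{S_\infty}{2H}\wedge\Lambda\Big)^2\Big]\le S_0^2+\frac{\mathbb E[(r^*)^2]}{\varepsilon^2}+\frac{\mathbb E[(S_\infty\wedge\Lambda)^2]}{8H^2}.$$

By (4),

$$\mathbb E[(r^*)^2]\le\sum_t\mathbb Er_t^2\le\Gamma V_0\le\Gamma r_0\|z_0\|\le\Gamma(A+2)\|z_0\|^2.$$

Rearranging and letting $\Lambda\to\infty$ gives $\mathbb ES_\infty^2\le C\|z_0\|^2$. Now apply (9). ∎

## C Convergence of the Algorithm

### C.1 Auxiliary Lemmas

**Lemma 6.** *Examples 1–4 satisfy Assumption 3 with the stated constants.*

**Proof.** The mean of a uniform batch of $b$ vectors has variance at most $1/b$ times the population variance.

*SVRG.* Put $U_t=\frac{KL^2}b\sum_{j=t-k+1}^t\|\Delta_j\|^2$ and $e_t=2(K-k)U_t$. By Cauchy–Schwarz, $\mathbb E_t\|\zeta_t\|^2\le U_t$. For $k=0$, both $\zeta_t$ and $e_t$ vanish. For $k\ge1$,

$$\mathbb E_t[\|\zeta_t\|^2+e_t]\le\big(2(K-k)+1\big)\Big(U_{t-1}+\frac{KL^2}b\|\Delta_t\|^2\Big)\le\Big(1-\frac1{2K}\Big)e_{t-1}+\frac{2K^2L^2}b\|\Delta_t\|^2 .$$

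*SARAH.* For $k\ge1$, $\mathbb E_t\|\zeta_t\|^2\le\|\zeta_{t-1}\|^2+L^2\|\Delta_t\|^2/b$. The same calculation with $e_t=2(K-k)\|\zeta_t\|^2$ gives $q=1/(2K)$ and $\omega^2=2K/b$.

*PAGE.* The preceding variance bound gains a factor $1-p$. Take $e_t=(2/p)\|\zeta_t\|^2$ and use $(1+2/p)(1-p)\le(2/p)(1-p/2)$. This gives $q=p/2$ and $\omega^2=2/(pb)$.

*Tables.* Let $p=b/n$, and put

$$T_t=\frac1n\sum_i\|\nabla f_i(x_t)-y_{t,i}\|^2,\qquad T'_t=\frac1n\sum_i\|\nabla f_i(x_t)-y_{t-1,i}\|^2 .$$

Then $\mathbb E_tT_t=(1-p)T'_t$, and Young's inequality gives

$$T'_t\le(1+p/4)T_{t-1}+(1+4/p)L^2\|\Delta_t\|^2.$$

Splitting into bias and variance gives $\mathbb E_t\|\zeta_t\|^2\le\nu T'_t$, with $\nu=1/b$ for SAGA and $\nu=1$ for SAG. For $e_t=(2\nu/p)T_t$,

$$\mathbb E_t[\|\zeta_t\|^2+e_t]\le\frac{2\nu}p\Big(1-\frac p2\Big)T'_t\le\Big(1-\frac p4\Big)e_{t-1}+\frac{8\nu}{p^2}L^2\|\Delta_t\|^2 .$$

*Momentum.* Let $\bar\zeta_t=\bar v_t-\nabla f(x_t)$ and $\kappa=2/(1-\beta)$. We have $\|\bar\zeta_t\|\le\beta\|\bar\zeta_{t-1}\|+L\|\Delta_t\|+\|\zeta_t\|$. Convexity of the square gives

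$$\kappa\|\bar\zeta_t\|^2\le(\kappa-2)\|\bar\zeta_{t-1}\|^2+\kappa^2\big(L^2\|\Delta_t\|^2+\|\zeta_t\|^2\big).$$

So $\bar e_t=(\kappa-1)\|\bar\zeta_t\|^2+\kappa^2e_t$ satisfies Assumption 3 with $\bar q=\min\{q,1/(\kappa-1)\}$ and $\omega_\beta^2=\kappa^2(1+\omega^2)$. ∎

**Lemma 7.** *In the setting of Theorem 1, put*

$$\lambda=m-\frac L2>\omega L,\qquad c=\frac{2\lambda^2}{\lambda^2+\omega^2L^2}>1,\qquad s_t^2=\frac\lambda2\|\Delta_t\|^2+\frac{(c-1)\|\zeta_{t-1}\|^2+c\,e_{t-1}}{2\lambda}.$$

*Then $(x_t,s_t)_{t\ge1}$ satisfies (D1)–(D3) with*

$$\theta=\min\Big\{q,\,1-\frac{c\,\omega^2L^2}{\lambda^2}\Big\}>0,\qquad A_t=(L+M_{t-1})\sqrt{\frac2\lambda}+\sqrt{\frac{2\lambda}{c-1}},$$

*and any $A\ge\max\{1,\sqrt{2/\lambda}\}$. The hypothesis $\sup_tM_t<\infty$ is not needed for this lemma.*

**Proof.** The optimality condition of the update is

$$\xi_{t+1}:=-v_t-\nabla\psi_t(x_{t+1})+\nabla\psi_t(x_t)\in\partial h(x_{t+1}). \tag{10}$$

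For $t\ge1$, convexity of $h$ and strong convexity of $\psi_t$ give

$$h(x_{t+1})-h(x_t)\le-\langle v_t,\Delta_{t+1}\rangle-m\|\Delta_{t+1}\|^2.$$

Adding the smoothness inequality for $f$,

$$F(x_{t+1})-F(x_t)\le-\langle\zeta_t,\Delta_{t+1}\rangle-\lambda\|\Delta_{t+1}\|^2\le\frac{\|\zeta_t\|^2}{2\lambda}-\frac\lambda2\|\Delta_{t+1}\|^2 .$$

This holds on every path, so $\psi_t$ may depend on the current sample. Add $s_{t+1}^2$ and use Assumption 3:

$$\mathbb E_t[F(x_{t+1})+s_{t+1}^2]-F(x_t)\le\frac c{2\lambda}\big((1-q)e_{t-1}+\omega^2L^2\|\Delta_t\|^2\big)\le(1-\theta)s_t^2 .$$

This is (D1). By (10), the vector $\nabla f(x_t)+\xi_t\in\partial F(x_t)$ has norm at most $(L+M_{t-1})\|\Delta_t\|+\|\zeta_{t-1}\|$, which gives (D2). Condition (D3) follows from the definition of $s_t$. ∎

### C.2 Main Proofs

**Proof of Theorem 1.** Apply Theorem 3(a) to the process of Lemma 7, started at $t=1$. ∎

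**Proof of Theorem 2.** Since $M_t\le M$, choose a constant $A'$ that bounds every $A_t$ and is valid in (D3). Finite sampling and (5) give

$$s_{t+1}^2\le p_0^{-1}\mathbb E_ts_{t+1}^2\le p_0^{-1}(A'^4+2)s_t^2 .$$

Hence Theorem 3(b) applies with a larger constant $A$.

Let $x^*$ be the minimizer nearest to $x_0$. Compare $\xi_1\in\partial h(x_1)$ with $-\nabla f(x^*)\in\partial h(x^*)$. Monotonicity of $\partial h$ gives

$$m\|x_1-x^*\|^2\le\big\langle\nabla\psi_0(x_0)-\nabla\psi_0(x^*)+\nabla f(x^*)-\nabla f(x_0),\,x_1-x^*\big\rangle .$$

Thus $\|x_1-x^*\|\le(M+L)R/m$. It follows that $\|\Delta_1\|$ and $s_1=\sqrt{\lambda/2}\,\|\Delta_1\|$ are also at most constant multiples of $R$.

Theorem 3(b) now gives the length bound and $\sum_{t\ge1}\mathbb EV_t\le CR^2$. The sequence $\mathbb EV_t$ is nonincreasing, so $t\,\mathbb EV_t\le CR^2$ and $t\,\mathbb EV_t\to0$. Finally, $F(x_t)-F^*\le V_t$. ∎

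**Proof of Corollary 1.** Take $m=\epsilon/\alpha_{\max}$. By Lemma 6, it remains only to check that $\sup_tM_t<\infty$ almost surely.

Lemma 7, applied to $\bar v_t$, shows that $V_t$ is a nonnegative supermartingale. It is therefore almost surely bounded, and so are $F(x_t)$ and $\bar\zeta_t$. Smoothness and convexity give

$$\|\nabla f(x_t)-\nabla f(x^*)\|^2\le2L\,B_f(x_t,x^*)\le2L\big(F(x_t)-F^*\big).$$

Hence $\bar v_t$ is almost surely bounded, as is $v_t=(\bar v_t-\beta_t\bar v_{t-1})/(1-\beta_t)$. We may take $M_t=(\epsilon+\max_{i\le t}\|v_i\|)/\alpha_{\min}$, and Theorem 1 applies. ∎
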